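# Optimal Rates of Consistency for the Maximum Likelihood Estimator in the Admixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Admixture Model, the genotypes of $N$ individuals at $M$ independent bi-allelic markers are binomial, and their success probabilities factor through $K$ ancestral populations. Heinzel (2025) studied consistency of the maximum likelihood estimator (MLE) for fixed $K$, without a rate. She also introduced a semi-supervised setting, in which only $N_C$ individuals and $M_C$ markers have unknown parameters.

We determine how far this consistency result can be improved. Let $2\le K\le\min\{N,e^M\}$. In the worst case, no estimator of the success probabilities has a mean squared error of smaller order than
$$\frac{M_C}{M}\cdot\frac KN+\frac{N_C}{N}\cdot\psi,$$
where $\psi=K/M$ for $K\le\sqrt M$ and $\psi=\sqrt{\log(eK/\sqrt M)/M}$ otherwise. Every MLE attains this bound up to an absolute constant, even in squared Hellinger distance. No logarithmic factor is lost, and neither uniqueness nor any distance from the boundary is assumed. In the unsupervised setting, the success probabilities can be estimated uniformly consistently if and only if $K=o(N)$ and $\log K=o(M)$.

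## 1 Introduction

The Admixture Model describes each genome as a mixture of $K$ ancestral populations (Pritchard et al., 2000). The program ADMIXTURE (Alexander et al., 2009) fits it by maximizing the likelihood jointly in the ancestries $q$ and the allele frequencies $p$. These two matrices are often not identifiable. Their product $c=qp$, the matrix of individual-specific allele frequencies (Hao et al., 2016), always is.

The consistency theorem of Heinzel (2025, Theorem 1) is therefore phrased through the mean absolute difference between $c$ and its true value. It keeps $K$ fixed and gives no rate. Her central limit theorems, which extend Pfaff et al. (2004) and Pfaffelhuber and Rohde (2022), concern a fixed number of unknown parameters and keep the success probabilities away from 0 and 1. We ask how fast the error can decay when $K$ and the number of unknown parameters grow, and whether the MLE achieves this rate. We answer with a lower bound for all estimators and a matching upper bound for the MLE.

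Several related rates are known.

- The function $\psi$ is the optimal rate of convex aggregation (Tsybakov, 2003). For mixtures of *known* densities, Dalalyan and Sebbar (2018) analyzed the MLE under boundedness conditions, and Compton et al. (2026) obtained sharp entropy and risk bounds without such conditions.
- For two unknown factors, Klopp et al. (2019) studied least squares estimation in the Frobenius norm. Chen and Li (2022) obtained the squared error $K/\min\{N,M\}$ for a constrained MLE in factor models with bounded natural parameters.
- Jain and Orlitsky (2020) and Chhor et al. (2024) allow arbitrarily small probabilities in low-rank models. They use spectral estimators and lose logarithmic factors.
- Nguyen and Ho (2026) treat Dirichlet distributed ancestries with a fixed number of components.

Each of the two terms in our lower bound thus has a familiar form. The main work is to show that their sum is attained by the unrestricted MLE, although the model is not convex, may be overspecified, and has unbounded log-likelihood ratios. We know of no earlier bound of the optimal order for this estimator over the whole parameter space, even for $K=2$.

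We borrow several tools: Maurey's random rounding (Pisier, 1981), averaging with the true distribution (van de Geer, 2000), prior mass bounds (Zhang, 2006), the shrinking argument for universal portfolios (Blum and Kalai, 1999), and leverage scores (Drineas et al., 2006). We also use a bounded substitute for the logarithm, as do Baraud and Birgé (2018), and a split into light and heavy entries, as do Friedman et al. (1989). The logarithmic factor is removed in Lemma 5.5 and Proposition 5.8.

Section 2 defines the model and Section 3 states the results. Section 4 evaluates the rate for a concrete study design. Section 5 contains the proofs.

## 2 Admixture Model

We write $\mathbb S^K$ for the set of probability vectors in $\mathbb R^K$.

**Definition 2.1 (Admixture Model).** Let $0\le N_C\le N$ and $0\le M_C\le M$. A parameter $(q,p)$ consists of an $N\times K$ matrix $q$ with rows $q_i\in\mathbb S^K$ and a $K\times M$ matrix $p$ with columns $p_m\in[0,1]^K$. The parameter space $\Theta$ contains all such pairs for which $q_i$ ($i>N_C$) and $p_m$ ($m>M_C$) take given, known values.

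For the true parameter $(q^0,p^0)\in\Theta$, put $c^0=q^0p^0$. We observe independent genotypes
$$X_{i,m}\sim\mathrm{Bin}(2,c^0_{i,m}),\qquad i\le N,\ m\le M.$$
The log-likelihood ratio of a matrix $c$ is $\lambda(c)=\log(\mathbb P_c(X)/\mathbb P_{c^0}(X))$. An MLE is any maximizer $(\hat Q,\hat P)$ of $(q,p)\mapsto\lambda(qp)$ over $\Theta$, and we write $\hat C=\hat Q\hat P$.

The *unsupervised* setting is $N_C=N$, $M_C=M$. The *supervised* setting is $M_C=0$. The general case is a finite-sample version of Heinzel's *semi-supervised* setting. An MLE exists by compactness, but it need not be unique.

**Notation 2.2.** For $x,y\in[0,1]$ and $c,c'\in[0,1]^{N\times M}$, let
$$h^2(x,y)=\tfrac12\big(\sqrt x-\sqrt y\big)^2+\tfrac12\big(\sqrt{1-x}-\sqrt{1-y}\big)^2,$$
$$H(c,c')=\sum_{i,m}h^2(c_{i,m},c'_{i,m}),\qquad \Phi(c)=H(c,c^0).$$
The letters $a$ and $A$ denote positive absolute constants, whose values may change from line to line.

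## 3 Main Results

**Assumption 3.1.** We have $2\le K\le N$ and $\log K\le M$.

The rate is
$$r=\frac{M_C}{M}\cdot\frac KN+\frac{N_C}{N}\cdot\psi,\qquad
\psi=\begin{cases}K/M,&K\le\sqrt M,\\[2pt] \sqrt{\log(eK/\sqrt M)/M},&K>\sqrt M.\end{cases}$$
In both cases $\psi\le K/M$, so that $NMr\le K(N_C+M_C)$.

**Theorem 1 (Lower bound for all estimators).** *Let Assumption 3.1 hold. There is a choice of the known values such that, for every estimator $\tilde C$, some $(q^0,p^0)\in\Theta$ with all allele frequencies in $[1/4,3/4]$ satisfies*
$$\mathbb E\,\frac1{NM}\sum_{i,m}(\tilde C_{i,m}-c^0_{i,m})^2\ge a\,r.$$
*In the unsupervised setting, the same statement holds for the mean absolute error, with $a\sqrt r$ on the right.*

The next theorem shows that the bound is sharp. It imposes no condition on the true parameter.

**Theorem 2 (The MLE attains the lower bound).** *Let Assumption 3.1 hold. For all known values and every $(q^0,p^0)\in\Theta$,*
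$$\mathbb E\sup_{(q,p)\in\Theta}\Big(\lambda(qp)+\frac1{16}\Phi(qp)\Big)\le A\,NM\,r.\tag{1}$$
*In particular, every MLE satisfies*
$$\mathbb E\,\frac1{NM}\sum_{i,m}h^2(\hat C_{i,m},c^0_{i,m})\le A\,r,\qquad
\mathbb E\,\frac1{NM}\sum_{i,m}|\hat C_{i,m}-c^0_{i,m}|\le A\sqrt r.$$

Since $(x-y)^2\le2h^2(x,y)$, the two theorems match. They also determine how fast $K$ may grow.

**Corollary 3.2 (Exact range of consistency).** *Consider any sequence of unsupervised models with $N,K\ge2$. The following statements are equivalent.*

1. *$K/N\to0$ and $(\log K)/M\to0$.*
2. *The expected mean absolute error of $\hat C$ tends to zero, uniformly over $\Theta$.*
3. *The expected mean absolute error of some estimator of $c^0$ tends to zero, uniformly over $\Theta$.*

If the known values identify the parameters, we also obtain rates for the parameters themselves.

**Corollary 3.3 (Ancestries and allele frequencies).** *Let Assumption 3.1 hold and let $\kappa>0$. If $\sum_{m>M_C}\langle v,p^0_m\rangle^2\ge\kappa M\|v\|_2^2$ for all $v$ with coordinate sum zero, then*
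$$\mathbb E\sum_{i\le N_C}\|\hat Q_i-q^0_i\|_2^2\le \frac{AK(N_C+M_C)}{\kappa M}.$$
*If $\sum_{i>N_C}\langle q_i^0,v\rangle^2\ge\kappa N\|v\|_2^2$ for all $v$, then*
$$\mathbb E\sum_{m\le M_C}\|\hat P_m-p^0_m\|_2^2\le \frac{AK(N_C+M_C)}{\kappa N}.$$

For fixed $K$, $\kappa$, $N_C$ and $M_C$, these are the rates in Heinzel's central limit theorems. For fixed $K$ and $\kappa$, they remain valid on average when $N_C$ and $M_C$ grow proportionally.

**Remark 3.4.** The loss in Theorem 2 cannot be strengthened to the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_{c^0}\|\mathbb P_{\hat C})$. Suppose that an unknown marker has all true success probabilities in $(0,1)$. With positive probability its allele is not observed. The corresponding column of $\hat C$ then vanishes, and the divergence is infinite.

## 4 Application to Study Designs

Heinzel (2025) runs ADMIXTURE on $N=2504$ individuals and $M=55$ markers. The table gives the two terms of $r$ for this unsupervised design. The last row shows the term that a count of parameters would suggest in place of $\psi$.

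| $K$ | 3 | 7 | 26 | 100 |
|---|---|---|---|---|
| $K/N$ | 0.001 | 0.003 | 0.010 | 0.040 |
| $\psi$ | 0.055 | 0.127 | 0.202 | 0.256 |
| $K/M$ | 0.055 | 0.127 | 0.473 | 1.818 |

The entries omit the absolute constants, so they are not numerical error bounds. They show that the marker term dominates $r$ for this panel, and that it grows very slowly once $K$ exceeds $\sqrt M\approx7.4$.

For genome-wide data with $M\ge N$, we have $K/N\le r\le2K/N$. Further markers then no longer improve the order of the worst-case error for $c^0$.

## 5 Proofs of the Main Results

We first prove the lower bound. We then bound the complexity of the model and deduce the upper bound from it.

### 5.1 Lower Bound

For $y\in[1/4,3/4]$, comparison with the $\chi^2$-divergence gives
$$\mathrm{KL}\big(\mathrm{Bin}(2,x)\,\|\,\mathrm{Bin}(2,y)\big)\le\tfrac{32}3(x-y)^2.\tag2$$

*Proof of Theorem 1.* We bound the Bayes risk for two priors.

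**Unknown allele frequencies.** Divide the individuals into $K$ unadmixed groups, one for each population, of size at most $2N/K$. Put $\delta=\frac1{16}\sqrt{K/N}$. For $m\le M_C$, let $p_{k,m}=\frac12\pm\delta$ with independent uniform signs. All other frequencies equal $\frac12$.

Fix an entry $(i,m)$ with $m\le M_C$, and condition on all signs except the one that determines $c_{i,m}$. By (2), the two remaining distributions have divergence at most $\frac{2N}K\cdot\frac{32}3\cdot4\delta^2=\frac13$. By Pinsker's inequality, their total variation distance is below $\frac12$. Hence
$$\mathbb E|\tilde C_{i,m}-c_{i,m}|\ge\delta/2=a\sqrt{K/N}\qquad(m\le M_C).\tag3$$

**Unknown ancestries.** Fix an integer $1\le s\le K/2$, and choose $s$ disjoint blocks of $L=\lfloor K/s\rfloor\ge2$ populations. Put
$$\theta=\min\Big\{1,\frac s2\sqrt{\frac{\log L}M}\Big\}.$$
Let $p_{k,m}=\frac12+\frac14\xi_{k,m}$ with independent uniform signs $\xi_{k,m}$, all of which we reveal to the estimator. The known individuals have ancestry $e_1$. Each unknown individual independently receives the ancestry
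$$u=(1-\theta)e_1+\frac\theta s\sum_{b=1}^s e_{j_b},$$
where the $j_b$ are independent and $j_b$ is uniform on block $b$.

Given $\xi$, the individuals are independent. It therefore suffices to consider one individual, with genotypes $X_1,\dots,X_M$, and one marker $m$. Let $\mathcal G=(X_l,\xi_{\cdot,l})_{l\ne m}$. Draw $u'$, with indices $j'_b$, from the conditional law of $u$ given $\mathcal G$, conditionally independently of everything else.

The mutual information between $j_b$ and $\mathcal G$ can only increase if we condition on $\xi$ and on the other indices, because $j_b$ is independent of them. By (2) and convexity of the divergence, it is at most
$$M\cdot\frac{32}3\cdot2\Big(\frac\theta{4s}\Big)^2\le\frac13\log L.$$
If $\mathbb P(j'_b\ne j_b)\le0.1$, Fano's inequality would give $\frac23\log L\le0.33+0.1\log L$, which is false for $L\ge2$. Thus $d=\#\{b:j_b\ne j'_b\}$ has mean at least $s/10$. Since $\sqrt d\ge d/\sqrt s$,
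$$\mathbb E\|u-u'\|_2=\frac\theta s\,\mathbb E\sqrt{2d}\ge\frac{\theta}{10\sqrt s}.$$

Let $T$ be the estimate of $\langle u,p_m\rangle$ that $\tilde C$ returns when $X_m$ is set to 1. It is a function of $(\mathcal G,\xi_{\cdot,m})$. Given $u$, $\xi$ and the other genotypes, the event $X_m=1$ has probability at least $3/8$. Moreover, $\xi_{\cdot,m}$ is independent of $(u,u',\mathcal G)$, and $(u',\mathcal G)$ has the same law as $(u,\mathcal G)$. The triangle inequality and Khintchine's inequality give
$$\mathbb E|\tilde C_{i,m}-c_{i,m}|\ge\frac38\,\mathbb E|T-\langle u,p_m\rangle|\ge\frac3{64}\,\mathbb E|\langle u-u',\xi_{\cdot,m}\rangle|\ge\frac{a\theta}{\sqrt s}.$$

It remains to choose $s$ such that $\theta^2/s=\min\{1/s,\ s\log L/(4M)\}$ is at least $a\psi$. For $K\le\sqrt M$, take $s=\lfloor K/2\rfloor$. For $K>\sqrt M$, put $\Lambda=\log(eK/\sqrt M)\in[1,2M]$ and take $s=\max\{1,\lfloor\frac12\sqrt{M/\Lambda}\rfloor\}$. Then
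$$\tfrac14\sqrt{M/\Lambda}\le s\le2\sqrt{M/\Lambda},\qquad s\le\min\{\sqrt M,K/2\},$$
and $\Lambda\le1+\log(L+1)\le4\log L$. In both cases we obtain
$$\mathbb E|\tilde C_{i,m}-c_{i,m}|\ge a\sqrt\psi\qquad(i\le N_C).\tag4$$
The estimator was allowed to depend on $\xi$. Hence there is one value of $\xi$ for which (4), averaged over $i\le N_C$ and $m\le M$, holds for every estimator. We fix this value.

By Jensen's inequality, the two priors give mean squared errors of at least $a\frac{M_C}M\frac KN$ and $a\frac{N_C}N\psi$. The larger of the two terms of $r$ is at least $r/2$, which proves the first claim. In the unsupervised setting, (3) and (4) concern all entries, which proves the second. ∎

### 5.2 Complexity of the Model

From now on we assume $N_C+M_C\ge1$, since Theorem 2 is trivial otherwise. The Hellinger distance $h$ is a metric. Its square is jointly convex and at most 1, and it satisfies
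$$\frac{(x-y)^2}2\le h^2(x,y)\le\min\Big\{|x-y|,\frac{(x-y)^2}{2y(1-y)}\Big\}.\tag5$$

**Definition 5.1 (Rounding).** For $s\in\mathbb N$, let $\mathbb S^K_s$ be the set of vectors in $\mathbb S^K$ whose coordinates are multiples of $1/s$. The *rounding* of $u\in\mathbb S^K$ is the random vector $\tilde u$ with $s\tilde u\sim\mathrm{Multi}(s,u)$.

We have $\log|\mathbb S_s^K|\le b_s:=\log\binom{K+s}s$. For $v\in[0,1]^K$, the variable $\langle\tilde u,v\rangle$ has mean $y=\langle u,v\rangle$ and variance at most $y(1-y)/s$. By (5),
$$\mathbb E\,h^2(\langle\tilde u,v\rangle,\langle u,v\rangle)\le\frac1{2s}.\tag6$$

Let $\mathcal C=\{qp:(q,p)\in\Theta\}$. Let $\mathcal C_s$ be the subset obtained by requiring $q_i\in\mathbb S^K_s$ for all $i\le N_C$.

**Definition 5.2 (Complexity).** Let $\mathcal D\subset[0,1]^{N\times M}$ be compact, let $D\ge1$ and let $t\in(0,\frac14]$. A *$t$-neighbor* of $c\in\mathcal D$ is a matrix
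$$c'=(1-t)\big((1-t)c+tw^1\big)+tw^2,$$
where $w^1,w^2\in\mathcal D$ satisfy $\Phi(w^1),\Phi(w^2)\le4(\Phi(c)+D)$.

We say that $\mathcal D$ *has complexity $D$* if, for every such $t$, there is a probability measure $\mu_t$ on $[0,1]^{N\times M}$ with
$$\mu_t(\text{$t$-neighbors of }c)\ge\exp\big(-25D\log(1/t)-25t\,\Phi(c)\big)\quad\text{for all }c\in\mathcal D.$$

The measure may depend on $c^0$, but not on $c$ or on the data. We build it one row or column at a time.

Let $E$ be $[0,1]^K$ or $\mathbb S^K$, with volume measured in its affine hull. For a continuous function $F\ge0$ on $E$, let $\nu_F$ be the probability measure with density proportional to $e^{-tF}$. For convex $F$ and $v\in E$, put
$$B(F,v)=\{x\in E:F(x)\le2F(v)+K\},\qquad B_t(F,v)=(1-t)v+tB(F,v).$$

**Lemma 5.3.** *Let $F\ge0$ be convex and continuous on $E$, and let $t\le\frac14$. Let $\tilde F\ge0$ be a random continuous function such that, for all $x\in E$,*
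$$\mathbb E\tilde F(x)\le2F(x)+K,\qquad\mathbb E e^{-t\tilde F(x)}\le\exp\Big(K-\frac t4\sqrt{KF(x)}\Big).\tag7$$
*Then, for every $v\in E$,*
$$\mathbb E\big[-\log\nu_{\tilde F}(B_t(F,v))\big]\le9K\log(1/t)+4tF(v).$$
*This applies in particular to $\tilde F=F$.*

*Proof.* Write $B$ and $B_t$ for the two sets, and put $\rho=2F(v)+K$. For $z\ge1$, the homothety with center $v$ and ratio $1/(2z)$ maps $\{F\le z\rho\}$ into $B$, by convexity. Since $\rho\ge K$,
$$\mathrm{vol}\{F\le y\}\le\big(2\max\{1,y/K\}\big)^K\,\mathrm{vol}(B).$$
For $\tau=t/4$, this gives
$$\int_E e^{-\tau\sqrt{KF}}=\int_0^\infty e^{-z}\,\mathrm{vol}\Big\{F\le\frac{z^2}{\tau^2K}\Big\}\,dz\le2^K\Big(1+\frac{(2K)!}{(\tau K)^{2K}}\Big)\mathrm{vol}(B)\le\Big(\frac4\tau\Big)^{2K}\mathrm{vol}(B).$$
Hence $Z=\int_Ee^{-t\tilde F}$ satisfies $\mathbb EZ\le e^K(16/t)^{2K}\mathrm{vol}(B)$.

By Jensen's inequality,
$$-\log\nu_{\tilde F}(B_t)\le\log Z-\log\mathrm{vol}(B_t)+\frac t{\mathrm{vol}(B_t)}\int_{B_t}\tilde F.$$
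We have $B_t\subset B$ and $\mathrm{vol}(B_t)\ge t^K\mathrm{vol}(B)$. The expectation is therefore at most
$$K+2K\log(16/t)+K\log(1/t)+t(2\rho+K)\le9K\log(1/t)+4tF(v).$$
The function $\tilde F=F$ satisfies (7) because $F\ge\sqrt{KF}-K$. ∎

For a matrix $q$ and a marker $m$, define the convex function
$$F^q_m(x)=\sum_{i=1}^Nh^2(\langle q_i,x\rangle,c^0_{i,m}),\qquad x\in[0,1]^K.$$
Let $c=qp\in\mathcal C$. Suppose that $p'_m\in B_t(F^q_m,p_m)$ for $m\le M_C$, and that $p'_m=p_m$ for $m>M_C$. Then $p'=(1-t)p+tp''$ with $(q,p'')\in\Theta$, and $w^1=qp''$ satisfies
$$qp'=(1-t)c+tw^1,\qquad\max\{\Phi(w^1),\Phi(qp')\}\le2\Phi(c)+KM_C.\tag8$$

**Lemma 5.4.** *The set $\mathcal C_s$ has complexity $KM_C+N_Cb_s$.*

*Proof.* Draw the unknown rows of $q'$ uniformly from $\mathbb S_s^K$. Given $q'$, draw the unknown columns $p'_m\sim\nu_{F^{q'}_m}$ independently. Let $\mu_t$ be the law of $q'p'$.

Fix $c=qp\in\mathcal C_s$. Consider the event that $q'=q$ and $p'_m\in B_t(F^q_m,p_m)$ for all $m\le M_C$. By Lemma 5.3, it has probability at least
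$$\exp\big(-N_Cb_s-9KM_C\log(1/t)-4t\Phi(c)\big).$$
On this event, (8) shows that $q'p'$ is a $t$-neighbor of $c$, with $w^2=qp'$. ∎

Specifying every row on a fine grid costs a logarithmic factor. To avoid it, we specify only a small weighted sample of rows. This sample describes the functions $F^q_m$ well enough to draw the columns. All rows are then drawn given the columns.

**Lemma 5.5.** *The set $\mathcal C$ has complexity $D=K(N_C+M_C)$.*

*Proof.* For $N_C=0$, this is Lemma 5.4. Otherwise, put
$$n=N_C,\qquad\gamma=\min\{1,(K^2/n)^{1/3}\},\qquad s=\lceil K/\gamma^3\rceil.$$
Then $n/s\le K$.

**Step 1: The measure.** A *sketch* $\sigma$ consists of disjoint sets $J_1,J_2\subset\{1,\dots,n\}$ and of vectors $\tilde q_i\in\mathbb S_s^K$ for $i\in J_1\cup J_2$. The weights
$$\pi(\sigma)=3^{-n}|\mathbb S^K_s|^{-|J_1\cup J_2|}$$
sum to one. With $\tilde q_i=q^0_i$ for $i>n$, put
$$\tilde F^\sigma_m(x)=\sum_{i\in J_1\text{ or }i>n}h^2(\langle\tilde q_i,x\rangle,c^0_{i,m})+\frac1\gamma\sum_{i\in J_2}h^2(\langle\tilde q_i,x\rangle,c^0_{i,m}).$$

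First draw $\sigma\sim\pi$. Next, draw $p'_m\sim\nu_{\tilde F_m^\sigma}$ independently for $m\le M_C$. Finally, draw $q'_i\sim\nu_{F_i^{p'}}$ independently for $i\le n$, where
$$F_i^{p'}(u)=\sum_{m=1}^Mh^2(\langle u,p'_m\rangle,c^0_{i,m}),\qquad u\in\mathbb S^K.$$
Known rows and columns keep their values. Let $\mu_t$ be the law of $q'p'$.

**Step 2: A random sketch for a given matrix.** Fix $c=qp\in\mathcal C$. Let $\mathcal V\subset\mathbb R^N$ be spanned by the columns of $q$ and $q^0$. Let $\ell_1,\dots,\ell_N$ be the diagonal entries of the orthogonal projection onto $\mathcal V$. Then
$$\sum_i\ell_i\le2K,\qquad\Delta_i^2\le\ell_i\|\Delta\|_2^2\quad\text{for all }\Delta\in\mathcal V.$$
Put $J_1=\{i\le n:\ell_i>\gamma^2/(2K)\}$. Its size is at most $\min\{n,4K^2/\gamma^2\}\le4\gamma n$.

Include each other $i\le n$ in $J_2$ with probability $\gamma$, and let $\tilde q_i$ be a rounding of $q_i$ for $i\le n$. All these choices are independent. Since $b_s\le K\log(3e/\gamma^3)$ and $\gamma\log(3e/\gamma^3)\le3$, the resulting sketch satisfies
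$$\mathbb E[-\log\pi(\sigma)]\le n\log3+5\gamma nb_s\le16nK.\tag9$$

**Step 3: The sketch satisfies (7).** Fix $m$ and $x$. Write $F=F^q_m(x)=\sum_i\varphi_i$, where $\varphi_i=h^2(\langle q_i,x\rangle,c^0_{i,m})$. Define $\tilde\varphi_i$ in the same way from $\tilde q_i$, and put $\varepsilon_i=h^2(\langle\tilde q_i,x\rangle,\langle q_i,x\rangle)$.

By (6), $\sum_i\mathbb E\varepsilon_i\le K/2$. The inequality $\tilde\varphi_i\le2\varphi_i+2\varepsilon_i$ then gives
$$\mathbb E\tilde F^\sigma_m(x)=\sum_i\mathbb E\tilde\varphi_i\le2F+K.$$

For the second condition, we may assume $F>0$. Let $\gamma_i=1$ if $i\in J_1$ or $i>n$, and let $\gamma_i=\gamma$ otherwise. We use $1-e^{-tz}\ge\frac t2\min\{z,1\}$ and then $\varphi_i\le2\tilde\varphi_i+2\varepsilon_i$:
$$\begin{aligned}\mathbb Ee^{-t\tilde F^\sigma_m(x)}&=\prod_i\Big(1-\gamma_i\,\mathbb E\big(1-e^{-t\tilde\varphi_i/\gamma_i}\big)\Big)\\&\le\exp\Big(-\frac t2\sum_i\mathbb E\min\{\tilde\varphi_i,\gamma_i\}\Big)\\&\le\exp\Big(\frac{tK}4-\frac t4\sum_i\min\{\varphi_i,\gamma_i\}\Big).\end{aligned}$$

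The vector $\Delta=qx-q^0p^0_m$ lies in $\mathcal V$, and $\|\Delta\|_2^2\le2F$ by (5). For $i\le n$ outside $J_1$, it follows that
$$\varphi_i\le|\Delta_i|\le\gamma\sqrt{F/K}.$$
For all other $i$ we have $\varphi_i\le1=\gamma_i$. Hence $\min\{\varphi_i,\gamma_i\}\ge\varphi_i\min\{1,\sqrt{K/F}\}$ for every $i$, and
$$\sum_i\min\{\varphi_i,\gamma_i\}\ge\min\{F,\sqrt{KF}\}\ge\sqrt{KF}-K.$$
This proves (7).

**Step 4: The mass of the neighbors.** Apply Lemma 5.3 to each $m\le M_C$ and add (9). This shows that there is a sketch $\sigma$ with
$$\pi(\sigma)\prod_{m\le M_C}\nu_{\tilde F^\sigma_m}\big(B_t(F^q_m,p_m)\big)\ge\exp\big(-16nK-9KM_C\log(1/t)-4t\Phi(c)\big).$$
Every $p'$ in the corresponding product set satisfies (8). Given such a $p'$, consider the event that $q_i'\in B_t(F_i^{p'},q_i)$ for all $i\le n$. By Lemma 5.3, its conditional probability is at least
$$\exp\big(-9nK\log(1/t)-4t\Phi(qp')\big).$$
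On this event, $q'p'=(1-t)qp'+tw^2$ for some $w^2\in\mathcal C$ with
$$\Phi(w^2)\le2\Phi(qp')+nK\le4(\Phi(c)+D).$$
Thus $q'p'$ is a $t$-neighbor of $c$. By (8), the two probabilities multiply to at least $\exp(-25D\log(1/t)-12t\Phi(c))$. ∎

### 5.3 Upper Bound

Write each genotype as the sum of two independent Bernoulli variables $Y_o$, indexed by $o=(i,m,j)$ with $j\in\{1,2\}$. For a matrix $c$, let $c_o=c_{i,m}$ if $Y_o=1$, and $c_o=1-c_{i,m}$ otherwise.

The ratio $u_o(c)=c_o/c^0_o$ is almost surely well defined. It is nonnegative and affine in $c$, and $\lambda(c)=\sum_o\log u_o(c)$. With $g(u)=(u-1)/(u+1)\in[-1,1]$, define
$$f(c)=\sum_o\log\frac{1+u_o(c)}2,\qquad G(c)=\sum_og(u_o(c)),\qquad R(c)=\sum_og(u_o(c))^2,$$
$$\Gamma(c)=|G(c)|+R(c),\qquad V(c)=\#\{o:u_o(c)>7\}.$$
The function $f$ is concave. The inequalities $(1+u)/2\ge\sqrt u$ and $\log y\ge1-1/y$ give
$$f\ge\lambda/2,\qquad f\ge G\ge-\Gamma.\tag{10}$$

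**Lemma 5.6.** *For every fixed $c\in[0,1]^{N\times M}$,*
$$\mathbb Ee^{f(c)/2}\le e^{-\Phi(c)/8},\qquad\mathbb Ee^{\Gamma(c)/2}\le2e^{14\Phi(c)}.$$

*Proof.* Consider one observation. Let $\alpha_y$ and $\beta_y$ be the probabilities of $y\in\{0,1\}$ under $c^0$ and $c$, and let $h^2$ be their squared Hellinger distance. Since
$$\big|\sqrt{(\alpha_y+\beta_y)/2}-\sqrt{\alpha_y}\big|\ge\tfrac14\big|\sqrt{\beta_y}-\sqrt{\alpha_y}\big|,$$
we have $\mathbb E\sqrt{(1+u_o)/2}\le1-h^2/16$. There are two observations for each entry, which gives the first bound.

Put $\chi=\sum_y(\beta_y-\alpha_y)^2/(\beta_y+\alpha_y)\le4h^2$, with $0/0=0$. Then $\mathbb Eg(u_o)=-\chi/2$ and $\mathbb Eg(u_o)^2\le\chi$. For either sign, $\eta=(\pm g(u_o)+g(u_o)^2)/2$ satisfies $|\eta|\le|g(u_o)|\le1$. Hence
$$\mathbb Ee^\eta\le1+\mathbb E\eta+\mathbb E\eta^2\le1+7h^2.$$
Multiplying over the observations and adding the two signs gives the second bound. ∎

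**Lemma 5.7.** *Let $c,w\in[0,1]^{N\times M}$, let $0<t\le1/32$, and put $c'=(1-t)c+tw$. Then*
$$\Gamma(c)\le4\Gamma(c')+32t\,\Gamma(w)+6V(w).$$

*Proof.* For one observation, let $u,\omega,u'$ be the ratios belonging to $c,w,c'$. Let $\alpha,\beta,\alpha'$ be their images under $g$. Direct calculation gives
$$\alpha'-\alpha=t(\beta-\alpha)\frac{1+\omega}{1+u'},$$
$$\alpha'-(1-t)\alpha-t\beta=\frac{t(1+\omega)}2(\beta-\alpha)^2\,\frac{(1-t)(1+u)}{1+u'}.$$
The last fraction lies in $[0,1]$. If $\omega\le7$, we obtain
$$\alpha^2\le2\alpha'^2+8t(\alpha^2+\beta^2),\qquad|\alpha'-(1-t)\alpha-t\beta|\le8t(\alpha^2+\beta^2).$$
If $\omega>7$, the two left-hand sides are at most 1 and 2. Summation over the observations yields
$$R(c)\le2R(c')+8t(R(c)+R(w))+V(w),$$
$$(1-t)|G(c)|\le|G(c')|+t|G(w)|+8t(R(c)+R(w))+2V(w).$$
Adding these gives $(1-16t)\Gamma(c)\le2\Gamma(c')+16t\Gamma(w)+3V(w)$, and $1-16t\ge\frac12$. ∎

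**Proposition 5.8.** *If $\mathcal D$ has complexity $D$, then*
$$\mathbb E\sup_{c\in\mathcal D}\big(f(c)+\Phi(c)/16\big)\le AD.$$

*Proof.* Let $t\le1/1600$. Until we fix $t$ at the end, no constant depends on it. Define $\zeta\ge0$ by
$$e^\zeta=1+\int e^{f/2+\Phi/8}\,d\mu_t+\int e^{\Gamma/2-14\Phi}\,d\mu_t.$$
By Lemma 5.6 and Jensen's inequality, $\mathbb E\zeta\le\log4$. The rest of the argument is carried out for fixed data.

Put $D_*=D\log(1/t)+\zeta\ge D$ and $S(c)=\Phi(c)+D_*$. For a $t$-neighbor of $c$, and for the matrices $w^1,w^2$ that define it, we have $\Phi\le4S(c)$ and hence $S\le5S(c)$.

Restrict the two integrals to the $t$-neighbors of $c$. By Definition 5.2, every $c\in\mathcal D$ has $t$-neighbors $c'$ and $c''$ with
$$\Gamma(c')\le162\,S(c),\qquad f(c'')\le-\tfrac14\Phi(c'')+50D_*+50t\Phi(c).\tag{11}$$

**Step 1: Few ratios are large.** We have $u_o(c')\ge(1-t)^2u_o(c)$. So $u_o(c)>7$ implies $u_o(c')>3$, and then $g(u_o(c'))>\frac12$. Hence
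$$V(c)\le4R(c')\le AS(c)\qquad\text{for all }c\in\mathcal D.$$

**Step 2: A uniform lower bound for $f$.** The supremum $\Xi=\sup_{c\in\mathcal D}\Gamma(c)/S(c)$ is finite, because $\Gamma\le4NM$ and $S\ge1$. Let $w^1,w^2$ belong to the neighbor $c'$. Two applications of Lemma 5.7 give
$$\Gamma(c)\le16\Gamma(c')+32t\Gamma(w^1)+128t\Gamma(w^2)+6V(w^1)+24V(w^2).$$
By (11) and Step 1, the right-hand side is at most $(A+800t\,\Xi)S(c)$. Thus $\Xi\le A+\Xi/2$, so $\Xi$ is bounded by an absolute constant. By (10),
$$f(w)\ge-AS(w)\qquad\text{for all }w\in\mathcal D.$$

**Step 3: The upper bound.** Now let $w^1,w^2$ belong to $c''$. Concavity of $f$ and Step 2 give
$$f(c'')\ge(1-t)^2f(c)-AtS(c).$$
By convexity of $H$,
$$H(c'',c)\le tH(w^1,c)+tH(w^2,c)\le20tS(c).$$
The triangle inequality then gives $\Phi(c'')\ge\Phi(c)/2-20tS(c)$. Inserting both bounds into (11), we obtain
$$(1-t)^2f(c)\le-\tfrac18\Phi(c)+At\Phi(c)+AD_*.$$
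Fix $t$ as an absolute constant with $At\le1/16$. Then $f(c)+\Phi(c)/16\le AD_*$ for all $c\in\mathcal D$, and $\mathbb ED_*\le AD$. ∎

*Proof of Theorem 2.* By (10), inequality (1) follows from
$$\mathbb E\sup_{c\in\mathcal C}\big(f(c)+\Phi(c)/32\big)\le A(KM_C+N_CM\psi).\tag{12}$$
For $K\le\sqrt M$, this is given by Lemma 5.5 and Proposition 5.8.

Let $K>\sqrt M$. Given $c=qp\in\mathcal C$, round the unknown rows of $q$ to obtain $\tilde c\in\mathcal C_s$. We write $\tilde{\mathbb E}$ for the expectation over this rounding.

Consider an observation in an unknown row. The variable $y=(\tilde c_o+c_o^0)/(c_o+c^0_o)$ has mean 1 and is at least $c^0_o/(c_o+c^0_o)$. Since $\log y\ge(y-1)-(y-1)^2/y$ and the variance of $\tilde c_o$ is at most $c_o/s$,
$$\tilde{\mathbb E}\log y\ge-\frac{c_o/s}{c^0_o(c_o+c^0_o)}\ge-\frac1{s\,c^0_o}.$$
Hence $f(c)\le\tilde{\mathbb E}f(\tilde c)+W/s$, where $W=\sum_{o:\,i\le N_C}1/c^0_o$. The variable $W$ does not depend on $c$, and $\mathbb EW\le4N_CM$.

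By (6), we also have $\Phi(c)\le2\tilde{\mathbb E}\Phi(\tilde c)+N_CM/s$. Lemma 5.4 and Proposition 5.8 therefore bound the left-hand side of (12) by
$$A\big(KM_C+N_C(b_s+M/s)\big).$$
Put $\Lambda=\log(eK/\sqrt M)\in[1,2M]$ and $s=\lceil\sqrt{M/\Lambda}\rceil$. Then $s\le\min\{K,3\sqrt{M/\Lambda}\}$ and $b_s\le s\log(2eK/s)\le2s\Lambda$. So $b_s+M/s\le7\sqrt{M\Lambda}=7M\psi$, which proves (12).

Every MLE has $\lambda(\hat C)\ge0$, so (1) gives the Hellinger bound. The bound on the mean absolute error follows from (5) and the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 3.2.* Statement 1 implies that Assumption 3.1 eventually holds and that $r\le K/N+\sqrt{\log(eK)/M}\to0$. Theorem 2 gives statement 2, which implies statement 3.

Assume statement 3. The model contains the one with $K'=\min\{K,N,\lfloor e^M\rfloor\}\ge2$ populations. By Theorem 1, both $K'/N$ and the value $\psi'$ of $\psi$ for $K'$ tend to zero. Since $\psi'\ge1/M$, we have $M\to\infty$ and
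$$\frac{\log K'}M\le\psi'^2+\frac{\log M}{2M}\to0.$$
Hence eventually $K'<\min\{N,\lfloor e^M\rfloor\}$, that is, $K'=K$. This is statement 1. ∎

*Proof of Corollary 3.3.* For $m>M_C$, we have $\hat C_{i,m}-c^0_{i,m}=\langle\hat Q_i-q^0_i,p^0_m\rangle$. By (5),
$$\kappa M\sum_{i\le N_C}\|\hat Q_i-q^0_i\|_2^2\le2\Phi(\hat C).$$
Theorem 2 gives $\mathbb E\Phi(\hat C)\le AK(N_C+M_C)$. The second claim follows in the same way from the rows $i>N_C$. ∎

## 6 Discussion

Theorems 1 and 2 give the best possible worst-case rate of consistency for the success probabilities, up to an absolute constant. In the unsupervised setting, the term $K/N$ is unavoidable even if all ancestries are revealed. The term $\psi$ is unavoidable even if all allele frequencies are revealed. Estimating both matrices is therefore, in order of magnitude, no harder than the harder of these two problems.

The lower bound uses only allele frequencies in $[1/4,3/4]$, whereas the upper bound covers the whole closed parameter space. Thus rare alleles, boundary ancestries and non-uniqueness do not change the worst-case rate.

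Inequality (1) also applies to parameters that do not maximize the likelihood. Any fit whose likelihood is at least that of the true parameter satisfies the same error bounds. Moreover, the expected maximal log-likelihood ratio is at most a constant times the number of free parameters, even if $K$ is chosen too large.

Our results concern $q$ and $p$ separately only under conditions such as those of Corollary 3.3. The constants have not been optimized, and multi-allelic or linked markers are not covered.
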